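# Perfect Sampling of the Exponential Mechanism with Public Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Perfect samplers for the exponential mechanism protect their output, and sometimes their runtime, but the points at which they evaluate the loss must stay secret. The discrete mechanism on random atoms needs no such secrecy, but it has the wrong output distribution. We show that one sampler can have both advantages. Its output follows the exponential mechanism exactly, and its evaluation points, runtime and output are jointly $\epsilon$-differentially private, with no increase in $\epsilon$. When the unnormalized density varies by at most a factor $\kappa$, it uses $(\frac12+o(1))\kappa\log\log\kappa$ evaluations on average. We prove that this is optimal, including the constant, for $\epsilon\le1$ and $\kappa$ a power of $e^\epsilon$. We also show that the runtime of any such sampler must depend on the data. For Lipschitz losses, a constant expected number of passes over a randomized grid suffices.

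## 1 Introduction

### 1.1 Problem setup

The exponential mechanism [11] achieves $\epsilon$-differential privacy ($\epsilon$-DP) by drawing from a density whose normalizing constant is usually unknown. Seeman, Reimherr and Slavković [13] implement it using two kinds of artificial atoms.

A *confidential atom* at the non-private optimum gives a Markov chain a regeneration point, and so yields exact draws. The chain must be hidden, because its first state is the answer being protected. *Random atoms* drawn from the base measure can be published, because the discrete exponential mechanism on any fixed set of points is $\epsilon$-DP. However, the selected atom does not have the target distribution.

This suggests a question. **Can every atom be public while the draw remains exact and $\epsilon$ remains unchanged?** An observer would see each point at which the loss is evaluated, the time at which the sampler stops, and the result. This is the view of anyone who can read the query log of the database serving the loss.

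No privacy budget can be set aside for these extra disclosures, since on an atomless space the exponential mechanism already uses all of $\epsilon$ in the worst case. Nevertheless, the answer is yes, and we determine the cost in runtime.

### 1.2 Contributions

We call a sampler with these properties *transparent*. Let $\kappa$ bound the ratio between the largest and smallest values of the target density.

1. We construct a transparent sampler, `PublicAtomPerfect`, with explicit constants and a geometric runtime tail. It needs neither the normalizing constant nor the optimum (Theorem 1).
2. We show that its expected cost, $(\frac12+o(1))\kappa\log\log\kappa$, is optimal among all black-box samplers, including adaptive ones (Theorem 2). Without transparency, $\kappa+1$ expected evaluations suffice.
3. We show that no transparent black-box sampler has a data-independent or bounded runtime (Theorem 2). The usual defense against timing attacks is therefore unavailable here.
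4. We give a variant, `PublicGridPerfect`, that needs only local control of the density (Corollary 1). In fixed dimension, its cost on both examples of [13] is polynomial in the sample size.

### 1.3 Related literature

Awan and Rao [2] show that the runtime of a rejection sampler violates pure DP unless its acceptance probability is constant across databases. They give perfect samplers with data-independent runtime, and [13] adopts their padding technique. In both papers the evaluation points are hidden. Bertazzi et al. [3] protect whole Langevin trajectories, with a privacy bound that grows with their length. Requiring DP of an access pattern is known as differential obliviousness [4].

The closest work compresses private mechanisms by selecting from public candidates. The methods of [6, 7, 14] are approximate. The method of [15] simulates the Laplace mechanism exactly, with a larger privacy parameter against the decoder. The Poisson private representation [9] is exact for general mechanisms, and makes the candidates and the selected index $2\alpha\epsilon$-DP for any $\alpha>1$. For the exponential mechanism, its selection rule directly gives the better bound $\alpha\epsilon$. However, the series defining that rule diverges at $\alpha=1$, and the guarantee does not cover the number of candidates examined. We attain $\epsilon$ itself, protect the stopping time, and find the optimal number of evaluations.

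Our construction uses three earlier ideas. Making the privacy constraint tight in a candidate's own score leads to permute-and-flip [10, 5], and our selection weights modify its integral formula. Passing a remainder to successively larger samples is standard for Bernoulli factories [8, 12]. Treating a random grid as one weighted point is the pseudo-marginal device [1].

## 2 Methods

### 2.1 Notation

Let $\nu$ be a public probability measure on a standard Borel space $\mathcal Y$. For a loss $L_X\ge0$ with sensitivity $\Delta_L$, define the *weight function*
$$w=\exp\left(-\frac{\epsilon L_X}{2\Delta_L}\right).$$
The exponential mechanism draws from $\mu_w=w\nu/\int w\,d\nu$. Adjacent databases give *adjacent* weight functions, meaning that $e^{-\epsilon/2}w\le w'\le e^{\epsilon/2}w$. Write
$$\mathcal W_\kappa=\{w:\mathcal Y\to(0,1]\text{ measurable}\mid \sup w\le\kappa\inf w\}.$$

A *sampler* evaluates $w$ at points $A_1,A_2,\dots$, each chosen from its random seed and the values seen so far. It stops almost surely, after $N$ evaluations, and releases $Y\in\mathcal Y$. We call $N$ its runtime and $(A_1,\dots,A_N,Y)$ its *transcript*.

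**Definition 1 (Transparency).** A sampler is *transparent* on a class $\mathcal W$ if:

1. $Y\sim\mu_w$ for every $w\in\mathcal W$;
2. $\mathbb P_w(\text{transcript}\in H)\le e^\epsilon\,\mathbb P_{w'}(\text{transcript}\in H)$ for all measurable $H$ and all adjacent $w,w'\in\mathcal W$.

The first condition alone is easy to meet on $\mathcal W_\kappa$. Draw $A_1\sim\nu$ and then run rejection sampling with envelope $\kappa w(A_1)$. This gives $\mathbb E N=\kappa+1$.

### 2.2 Properties of selection rules on public atoms

Call a positive vector or sequence $v$ *balanced* if $\sup_jv_j\le\kappa\inf_jv_j$.

**Definition 2 (Proportionality).** A measurable function $q$ of a balanced vector is *proportional at $i$* if $q(v)=v_i\,g(v)$, where $g\ge0$ does not depend on $v_i$, is nonincreasing in the coordinatewise order, and satisfies $g(tv)=g(v)/t$ for $t>0$.

**Lemma 1.** *For $k\ge1$ and $i\le km$, let $q_{k,i}(v_1,\dots,v_{km})$ be proportional at $i$. Suppose that $\sum_{k,i}q_{k,i}=1$ on every balanced sequence. Draw $A_1,A_2,\dots$ independently from $\nu$ and put $v_j=w(A_j)$. Then the sampler that stops at $N=km$ and releases $A_i$ with probability $q_{k,i}(v)$ is transparent on $\mathcal W_\kappa$.*

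*Proof.* Write $q_{k,i}=v_ig_{k,i}$. Since $g_{k,i}(v)$ is independent of $A_i$,
$$\mathbb P(Y\in H)=\Big(\int_Hw\,d\nu\Big)\sum_{k,i}\mathbb E\,g_{k,i}(v).$$
Hence $Y\sim\mu_w$. Next fix all the atoms, and let $v,v'$ come from adjacent weight functions. Then
$$q_{k,i}(v')\le e^{\epsilon/2}v_i\,g_{k,i}(e^{-\epsilon/2}v)=e^\epsilon q_{k,i}(v).$$
The transcript is a function of the atoms and $(k,i)$. ∎

The difficulty is to make the probabilities sum to exactly one. We first make them nearly do so on a single block of atoms. Fix $\gamma\in(0,1]$ and assume $\kappa\ge4/\gamma$, enlarging $\kappa$ if necessary. Set
$$R=\log\kappa,\qquad \sigma=\Big(1-\frac\gamma6\Big)(2-\gamma),\qquad m=\left\lceil\kappa\max\Big\{\frac{200}{\gamma^2},\ \frac1\sigma\log\frac{192R}\gamma\Big\}\right\rceil,$$
and
$$\varphi(z)=\begin{cases}1-z,&0\le z\le2-\gamma,\\ \min\{z-3+2\gamma,\,0\},&z>2-\gamma.\end{cases}$$
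For a balanced $v\in(0,\infty)^m$, define
$$G_i=\int_0^\infty\prod_{j\ne i}\varphi(tv_j)\,dt,\qquad h=\sum_iv_iG_i-1,\qquad x_i=-\log G_i,\qquad \bar x=\frac{\sum_iv_iG_ix_i}{1+h}.\tag{1}$$

When $\gamma=1$, the number $v_iG_i$ is the permute-and-flip probability of atom $i$, except at the heaviest atom. Letting $\varphi$ take negative values will halve the leading constant in the runtime. The quantity $h$ is the excess probability of the block, and $\bar x$ measures its total weight on a logarithmic scale.

**Lemma 2.** *Let $S=\sum_jv_j$, $s_j=v_j/S$, $D_j=v_j\,\partial/\partial v_j$ and $\eta=\gamma/(192R)$. On balanced vectors, $G_i>0$, the functions in (1) are continuously differentiable, and:*

- *(a) $D_jx_i\ge0$, $\ |x_i-\log S|\le0.03$ and $|\bar x-\log S|\le0.03$;*
- *(b) $|h|\le\eta$ and $|D_jh|\le\eta s_j$;*
- *(c) $s_j/2\le D_j\bar x\le2s_j$.*

The proof is in Appendix A.1.

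### 2.3 Extension to perfect sampling

Divide the indices into consecutive blocks $B_1,B_2,\dots$ of size $m$. Compute $G_i$, $x_i$ and $s_i$ within the block containing $i$. Write $h_k$ and $\bar x_k$ for the values of $h$ and $\bar x$ on $B_k$. Define
$$\psi(u)=\frac12+\frac u{8R},\qquad a_{k,l}=\gamma\,2^l4^{-k}\quad(1\le l<k),\qquad a_k=\sum_{l<k}a_{k,l},\qquad\theta_k=\sum_{j>k}a_j.$$
Here $\theta_k$ is the probability that we intend to leave unassigned after round $k$. The error in this plan is
$$E_k=1-\theta_k-\sum_{k'\le k}\ \sum_{i\le k'm}q_{k',i}.$$
Set $q_{1,i}=(1-\theta_1)v_iG_i$. For $k\ge2$, set $q_{k,i}=v_iG_i\,b_{k,i}$, where
$$b_{k,i}=\begin{cases}a_{k,l}\,\psi(x_i-\bar x_k),&i\in B_l,\ l<k,\\[2pt] E_{k-1}+\sum_{l<k}a_{k,l}\,\psi(x_i-\bar x_l),&i\in B_k.\end{cases}\tag{2}$$

> **Algorithm 1: `PublicAtomPerfect`**
>
> **Input:** $\nu$, $\kappa$, $\gamma$, and an oracle for $w\in\mathcal W_\kappa$.
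>
> Draw a secret $U\sim\mathrm{Unif}(0,1)$ and set $P=0$. For $k=1,2,\dots$:
>
> 1. For $i\in B_k$, draw a public atom $A_i\sim\nu$ and evaluate $v_i=w(A_i)$.
> 2. For $i=1,\dots,km$, add $q_{k,i}$ to $P$. If $P\ge U$, release $A_i$ and stop.

**Theorem 1 (`PublicAtomPerfect`).** *For every $\epsilon>0$, Algorithm 1 is transparent on $\mathcal W_\kappa$. For every $w\in\mathcal W_\kappa$ and $k\ge1$,*
$$\mathbb P(N>km)\le2\gamma\,2^{-k},\qquad\mathbb E N\le(1+2\gamma)m.$$
*In particular, letting $\gamma\to0$ slowly as $\kappa\to\infty$ gives $\mathbb E N\le(\frac12+o(1))\kappa\log\log\kappa$.*

*Proof sketch (complete proof in Appendix A.2).* Each round hands the current error to new atoms, on whose weights that error does not depend. This preserves linearity in an atom's own weight. It threatens monotonicity, because the error may increase with an old weight.

The terms involving $\psi$ restore monotonicity by moving probability toward an old block as that block becomes heavier. Since $\psi$ must stay in $[0,1]$ over an interval of length about $2R$, its slope is of order $1/R$. The error of a block is about $e^{-2m/\kappa}$, so $m\approx\frac12\kappa\log R$ is enough. ∎

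The global ratio $\kappa$ can be exponential in the sample size. It can be replaced by a local ratio.

**Corollary 1 (`PublicGridPerfect`).** *Partition $\mathcal Y$, up to a null set, into public cells $C_1,\dots,C_\ell$ of positive measure. On the class of $w$ with $\sup_{C_j}w\le\kappa\inf_{C_j}w$ for all $j$, there is a transparent sampler with $\mathbb EN\le(1+2\gamma)m\ell$. If $\log w$ varies by at most $1$ on each cell, one can achieve $\mathbb EN\le2400\,\ell$.*

The proof is in Appendix A.3.

### 2.4 Optimality

Our lower bounds hold even on the smaller class
$$\mathcal W^*_\kappa=\Big\{w\in\mathcal W_\kappa\ \Big|\ \sup w\le2\int w\,d\nu\Big\}.$$
On this class, the Metropolis–Hastings chain with independent proposals from $\nu$ has minorization constant at least $1/2$.

**Theorem 2.** *Let $\nu$ be atomless, and let $\kappa=e^{\epsilon r}$ for an integer $r\ge1$. Every sampler that is transparent on $\mathcal W_\kappa^*$ has the following properties.*

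1. *The law of $N$ is not the same for all $w\in\mathcal W^*_\kappa$, and $N$ is not bounded by a constant.*
2. *If $\epsilon\le1$, then*
$$\sup_{w\text{ constant}}\mathbb E_wN\ge\Big(\frac12-o(1)\Big)\kappa\log\log\kappa,$$
*where $o(1)$ depends only on $\kappa$ and vanishes as $\kappa\to\infty$.*

*Proof sketch (complete proof in Appendix A.4).* Raise the weight of a tiny cell and lower all the others. The probability of releasing a point of that cell grows by almost $e^\epsilon$. This leaves almost no slack in the privacy constraints on transcripts ending there. In the limit, the sampler must obey the conditions of Definition 2.

We then extrapolate selection probabilities to weight zero. This shows that the mass on the first $K$ atoms must respond to their weights, by an amount of order at least $e^{-2K/\kappa}$. The responses accumulate across the scales between $1$ and $\kappa$, while the total mass is at most one. ∎

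Under the hypotheses of part 2, Theorems 1 and 2 together give
$$\inf_{\text{transparent on }\mathcal W_\kappa}\ \sup_{w\in\mathcal W_\kappa}\mathbb E_wN=\Big(\frac12+o(1)\Big)\kappa\log\log\kappa.$$

We add three remarks. First, for other values of $\kappa$, rounding down loses at most a factor $e^\epsilon$ in the lower bound. Second, a minorization constant alone cannot control the cost of transparency. Even if all target densities are at most $2$, no transparent sampler has bounded expected runtime over all $\kappa$. Third, the runtime must carry information about the data, although revealing it together with the output costs no additional $\epsilon$.

## 3 Examples

### 3.1 $d$-dimensional mean with $L_1$ loss

The first example of [13] takes $\nu$ uniform on $[0,1]^d$ and
$$w(y)=\exp\Big(-\frac{\epsilon n}{2d}\|y-\overline X\|_1\Big).$$
On cubes of side $1/\lceil\epsilon n/2\rceil$, the function $\log w$ varies by at most $1$. Corollary 1 gives
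$$\mathbb EN\le2400\,\lceil\epsilon n/2\rceil^d.$$

The uniform independence chain in [13] has minorization constant $\beta=\big(\frac{2d}{\epsilon n}(1-e^{-\epsilon n/2d})\big)^d$. Its $(\epsilon,\delta)$ guarantee calls for order $\beta^{-1}\log(1/\delta)$ steps and covers only the final state. For $\epsilon n\ge2$, our bound is at most $2400(2d)^d/\beta$. In fixed dimension, a constant multiple of $1/\beta$ evaluations therefore gives an exact draw and pure DP for the whole transcript.

### 3.2 K-norm gradient mechanism for ridge regression

The second example of [13] takes $\nu$ uniform on $\{y\in\mathbb R^p:\|y\|_1\le B\}$, with $X\in[-1,1]^{n\times p}$, $Z\in[-1,1]^n$ and
$$w(y)=\exp\Big(-\frac{\epsilon}{4(1+B)p}\|X^T(Xy-Z)+\lambda y\|_1\Big).$$
The matrix $X^TX+\lambda I$ has $L_1$ operator norm at most $np+\lambda$. Cut $[-B,B]^p$ into $g^p$ equal cubes, where $g=\lceil\epsilon(np+\lambda)/2\rceil$. Each cube has $L_1$ diameter $2Bp/g$, so $\log w$ varies by at most $1$ on it. Intersecting the cubes with the ball gives a transparent sampler with $\mathbb EN\le2400\,g^p$. It never computes the confidential ridge estimate.

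## 4 Discussion

Public atoms need cost neither utility nor privacy. Their cost falls entirely on runtime, and in the black-box setting it is governed by the range of the density, however fast the associated chain mixes.

### 4.1 Limitations

We assume exact real arithmetic and count loss evaluations. The values $v_i$, the quantities computed from them, and $U$ must stay secret. Leakage from within a single evaluation or arithmetic operation is outside the model.

The constants are not optimized, and the $\log\log\kappa$ term determines $m$ only for extremely large $\kappa$. The grid sampler has cost exponential in the dimension.

Theorem 2 concerns black-box samplers, and its proof uses the freedom to add constants to the loss. It does not rule out faster samplers for a particular loss, or under a promise such as $\min L_X=0$.

### 4.2 Future research

It remains to find the optimal runtime when the transcript may be $\epsilon'$-DP for some $\epsilon'>\epsilon$. We also do not know whether convex Lipschitz losses admit a transparent sampler whose cost is polynomial in the dimension.

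## References

[1] C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.

[2] J. Awan and V. Rao. Privacy-aware rejection sampling. *JMLR*, 2023.

[3] A. Bertazzi, T. Johnston, G. O. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.

[4] T.-H. H. Chan, K.-M. Chung, B. Maggs and E. Shi. Foundations of differentially oblivious algorithms. *SODA*, 2019.

[5] Z. Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.

[6] V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

[7] G. Flamich, O. S. Güner, Y. Liu and D. Gündüz. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.

[8] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

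[9] Y. Liu, W.-N. Chen, A. Özgür and C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.

[10] R. McKenna and D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. *NeurIPS*, 2020.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[12] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[13] J. Seeman, M. Reimherr and A. Slavković. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. *NeurIPS*, 2021. arXiv:2204.01132.

[14] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz and L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.

[15] A. M. Shahmiri, C. W. Ling and C. T. Li. Communication-efficient Laplace mechanism for differential privacy via random quantization. *ICASSP*, 2024.

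## A Proofs

### A.1 Proof of Lemma 2

The function $\varphi$ is compactly supported, piecewise linear and $1$-Lipschitz. Dominated convergence justifies the differentiations below and shows that the derivatives are continuous.

Multiplying $v$ by $t$ divides $G_i$ by $t$, leaves $h$ unchanged, and adds $\log t$ to $x_i$ and $\bar x$. We may therefore assume $S=1$. Put $C=m/\kappa$ and $c=\gamma/6$. Then
$$v_j\le1/C,\qquad C\ge200/\gamma^2,\qquad e^{-\sigma C}\le\eta.$$

We use two bounds on $\varphi$:
$$|\varphi(z)|\le e^{-cz}\quad(z\ge0),\qquad|\varphi(z)|\le e^{-\sigma/\kappa}e^{-cz}\quad\Big(z\ge\frac{2-\gamma}\kappa\Big).\tag{3}$$
For $z\le1$, both follow from $1-z\le e^{-z}$. For $1\le z\le3$, they follow from $|\varphi(z)|\le1-\gamma\le e^{-\gamma/2}e^{-cz}$ and $\sigma/\kappa\le\gamma/2$. For $z\ge3$, $\varphi$ vanishes.

Since $1/\gamma\le\sqrt{C/200}$ and $C\ge200$, we also have
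$$J:=\int_C^\infty te^{-ct/2}dt=\Big(\frac{12C}\gamma+\frac{144}{\gamma^2}\Big)e^{-\gamma C/12}\le C^{3/2}e^{-1.17\sqrt C}\le10^{-3}.$$

**(a)** Consider the product of the $\varphi(tv_j)$ with one or two indices omitted. For $t\le C$, it lies between $(1-t/C)^C$ and $e^{-0.99t}$. The lower bound uses $1-tv_j\ge(1-t/C)^{Cv_j}$. For $t>C$, its absolute value is at most $e^{-ct/2}$ by (3).

For $j\ne i$,
$$\partial_jG_i=\int_0^\infty t\varphi'(tv_j)\prod_{l\ne i,j}\varphi(tv_l)\,dt,$$
and $\varphi'(tv_j)=-1$ when $t<C$. Consequently,
$$\frac C{C+1}-J\le G_i\le\frac1{0.99}+J,\qquad\frac{C^2}{(C+1)(C+2)}-J\le-\partial_jG_i\le\frac1{0.99^2}+J.$$
Both quantities lie in $[0.98,1.03]$. Thus $|x_i|\le0.03$, and the weighted average $\bar x$ satisfies the same bound. Moreover,
$$D_ix_i=0,\qquad0.95v_j\le D_jx_i\le1.06v_j\quad(j\ne i).\tag{4}$$

**(b)** The function $\prod_j\varphi(tv_j)$ equals $1$ at $t=0$ and vanishes for large $t$. Integrating its derivative gives
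$$1=-\sum_i\int_0^\infty v_i\varphi'(tv_i)\prod_{j\ne i}\varphi(tv_j)\,dt.$$
Subtract this from $\sum_iv_iG_i$ and substitute $z=tv_i$ in the $i$th term:
$$h=\sum_iH_i,\qquad H_i=\int_{2-\gamma}^\infty(1+\varphi'(z))\prod_{j\ne i}\varphi(zv_j/v_i)\,dz.$$
Every argument in this product is at least $(2-\gamma)/\kappa$. By (3), the product has absolute value at most
$$e^{-\sigma(m-2)/\kappa}e^{-cz/(2v_i)}\le3\eta\,e^{-cz/(2v_i)},$$
even if one further factor is omitted. Also, $|1+\varphi'|\le2$ and $\int_1^\infty ze^{-cz/(2v_i)}dz\le Jv_i^2$. Hence
$$|H_i|\le6J\eta v_i^2,\qquad|D_jH_i|\le6J\eta v_iv_j\quad(j\ne i).$$
Since $H_i$ is scale invariant, $\sum_jD_jH_i=0$, and so $|D_iH_i|\le6J\eta v_i$. Summing over $i$ gives $|h|\le6J\eta$ and $|D_jh|\le12J\eta v_j$, which imply (b).

**(c)** Let $\pi_i=v_iG_i/(1+h)$, so that $\bar x=\sum_i\pi_ix_i$. Since $\eta<0.01$ and $v_j\le1/200$, we have $\pi_j\le0.01$. By (4),
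$$0.94v_j\le\sum_i\pi_iD_jx_i\le1.06v_j.$$
The bounds in (a) give $\sum_i|D_j(v_iG_i)|\le2.06v_j$. Together with (b), this gives $\sum_i|D_j\pi_i|\le2.1v_j$. Therefore $|\sum_ix_iD_j\pi_i|\le0.07v_j$, and (c) follows. ∎

### A.2 Proof of Theorem 1

Fix a balanced sequence. Its block sums differ by at most a factor $\kappa$, and $R\ge\log4>1$. By Lemma 2(a), every argument of $\psi$ below has absolute value at most $2R$. All the corresponding values of $\psi$ therefore lie in $[1/4,3/4]$.

**The error recursion.** By construction, $E_k$ depends only on the first $k$ blocks. We have $E_1=-(1-\theta_1)h_1$ and, for $k\ge2$,
$$E_k=E_{k-1}+a_k-\sum_iq_{k,i}.$$
Because $\psi$ is affine, the definition of $\bar x_l$ gives
$$\sum_{i\in B_l}v_iG_i\,\psi(x_i-u)=(1+h_l)\,\psi(\bar x_l-u).$$
Using $\psi(u)+\psi(-u)=1$, we obtain
$$E_k=-h_kE_{k-1}-\sum_{l<k}a_{k,l}F_{k,l},\qquad F_{k,l}=h_l\psi(\bar x_l-\bar x_k)+h_k\psi(\bar x_k-\bar x_l).\tag{5}$$
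Lemma 2 gives $|F_{k,l}|\le\eta$. For $j\in B_l\cup B_k$, it also gives
$$|D_jF_{k,l}|\le\tfrac34\eta s_j+2\eta\,\frac{2s_j}{8R}\le2\eta s_j.$$

**Bounds on the error.** Put $\xi=1/(16R)$, so that $12\eta=\gamma\xi\le\xi$. We claim that
$$|E_k|\le\xi a_{k+1,k},\qquad|D_jE_k|\le\xi a_{k+1,l}\,s_j\quad(j\in B_l,\ l\le k).\tag{6}$$
For $k=1$, this follows from Lemma 2(b), since $\eta\le\xi\gamma/8=\xi a_{2,1}$.

For the inductive step, note that
$$a_{k,l}=4a_{k+1,l},\qquad a_{k,k-1}=2a_{k+1,k},\qquad a_k\le4a_{k+1,k}.$$
Equation (5), the inductive hypothesis and $\xi\le1$ now give
$$\begin{aligned}|E_k|&\le\eta a_{k,k-1}+\eta a_k\le6\eta\,a_{k+1,k},\\ |D_jE_k|&\le(\eta a_{k,k-1}+2\eta a_k)s_j\le10\eta\,a_{k+1,k}s_j&&(j\in B_k),\\ |D_jE_k|&\le(\eta a_{k,l}+2\eta a_{k,l})s_j=12\eta\,a_{k+1,l}s_j&&(j\in B_l,\ l<k).\end{aligned}$$
This proves (6).

**Proportionality.** The set of balanced vectors is convex in logarithmic coordinates. To show that a function $g$ is nonincreasing on it, it therefore suffices to check that every $D_jg\le0$. In particular, $q_{1,i}$ is proportional at $i$, by Lemma 2(a) and $\theta_1=\gamma/3<1$.

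For $k\ge2$, let $g=e^{-x_i}b_{k,i}$. This function does not depend on $v_i$. It is homogeneous of degree $-1$, because $E_{k-1}$ and the arguments of $\psi$ are scale invariant.

The coordinates in the block of $i$ enter $g$ only through $x_i$. By (2) and (6),
$$\begin{aligned}b_{k,i}&\ge\frac{a_{k,l}}4\ge\frac{a_{k,l}}{8R}=\frac{\partial b_{k,i}}{\partial x_i}&&(i\in B_l,\ l<k),\\ b_{k,i}&\ge\Big(\frac14-\xi\Big)a_k\ge\frac{a_k}{8R}=\frac{\partial b_{k,i}}{\partial x_i}&&(i\in B_k).\end{aligned}$$
Thus $g>0$ and $\partial g/\partial x_i\le0$. Since $D_jx_i\ge0$, we get $D_jg\le0$ for every $j$ in the block of $i$.

Now consider the other blocks. If $i\in B_l$ with $l<k$, the only other block involved is $B_k$. There $D_jg\le0$ because $D_j\bar x_k\ge0$. If $i\in B_k$ and $j\in B_l$ with $l<k$, then (6) and Lemma 2(c) give
$$D_jb_{k,i}=D_jE_{k-1}-\frac{a_{k,l}}{8R}D_j\bar x_l\le a_{k,l}s_j\Big(\xi-\frac1{16R}\Big)=0.$$
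Hence every $q_{k,i}$ is proportional at $i$.

**Termination.** Given the atoms, the probability left after round $k$ is $\theta_k+E_k$. We have $a_{k+1,k}\le\theta_k\le\gamma2^{-k}$, so (6) gives
$$0\le\theta_k+E_k\le2\gamma2^{-k}.$$
The $q_{k,i}$ therefore sum to one, and Lemma 1 applies. The same inequality is the stated tail bound. Summing it over $k$ gives $\mathbb EN\le(1+2\gamma)m$. Finally, $\sigma\to2$ as $\gamma\to0$, which gives the asymptotic statement. ∎

### A.3 Proof of Corollary 1

Replace atom $i$ by a grid of independent points $A_{ij}\sim\nu(\cdot\mid C_j)$, $j\le\ell$, and give the grid the weight
$$v_i=\sum_j\nu(C_j)w(A_{ij}).$$
Every $v_i$ lies between $\sum_j\nu(C_j)\inf_{C_j}w$ and $\kappa$ times this number. The sequence $v$ is therefore balanced.

Use Algorithm 1 to select $(k,i)$, and then release $A_{ij}$ with probability $\nu(C_j)w(A_{ij})/v_i$. Given all the grids, the triple $(k,i,j)$ has probability
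$$\nu(C_j)\,w(A_{ij})\,g_{k,i}(v),$$
where $g_{k,i}=q_{k,i}/v_i$. Under an adjacent weight function, each of the last two factors grows by at most $e^{\epsilon/2}$. This proves privacy.

The last factor is independent of grid $i$. Taking expectations and summing shows that $\mathbb P(Y\in H)$ is proportional to $\sum_j\int_{H\cap C_j}w\,d\nu=\int_Hw\,d\nu$. This proves exactness.

Each grid costs $\ell$ evaluations. For the final statement, take $\gamma=1$ and $\kappa=4$, so that $m=800$. ∎

### A.4 Proof of Theorem 2

Let $b=e^\epsilon$, $\Lambda=\{1,b,\dots,b^r=\kappa\}$ and $T=\sup_{w\text{ constant}}\mathbb E_wN$. We first extract a proportional selection rule from an arbitrary transparent sampler.

**Lemma 3.** *There are functions $Q_{t,i}:\Lambda^{\mathbb N}\to[0,1]$, for $t\ge0$ and $1\le i\le t+1$, which depend only on the first $t$ coordinates and satisfy the following.*

- *(i) $Q_{t,i}(v)/v_i$ does not depend on $v_i$ and is nonincreasing in the other coordinates.*
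- *(ii) $Q_{t,i}(bv)=Q_{t,i}(v)$ whenever $v,bv\in\Lambda^{\mathbb N}$.*
- *(iii) If $T<\infty$, then $\sum_{t,i}Q_{t,i}(v)=1$ for every $v$, and $\sum_{t<K}\sum_iQ_{t,i}(\mathbf 1)\ge1-T/K$ for every $K\ge1$.*
- *(iv) Suppose that the law of $N$ is the same for all $w\in\mathcal W^*_\kappa$. Let $V$ have independent entries, equal to $\kappa$ with probability $p\in(\frac12,1)$ and to $1$ otherwise. Then $\mathbb P(N=t)=\sum_i\mathbb E\,Q_{t,i}(V)$.*

*Proof.* **Symmetrization.** Partition $\mathcal Y$ into $M$ cells of measure $1/M$, and label them $1,\dots,M$ uniformly at random. For $u\in\Lambda^M$ and an integer $\alpha\ge0$, let $w_{u,\alpha}$ equal $b^{-\alpha/2}u_j/\kappa$ on the cell labeled $j$. Call $u$ *good* if at least half its entries equal $\kappa$. In that case $w_{u,\alpha}\in\mathcal W^*_\kappa$.

Run the sampler on $w_{u,\alpha}$ with $u$ good. List the cells in order of first visit, counting the output as a last visit, and append the unvisited cells in a fixed order. Let $\tau(j)$ be the label of the $j$th cell in this list. Let $I\le N+1$ be the position of the cell containing the output.

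Define $P^\alpha_{t,i}(v)$ as the probability of $\{N=t,I=i\}$ when queries in the $j$th visited cell are answered with $b^{-\alpha/2}v_j/\kappa$. It depends only on the first $t$ entries of $v$. Writing $u_\tau=(u_{\tau(1)},\dots,u_{\tau(M)})$, we have
$$\mathbb P(\tau,\ N=t,\ I=i)=P^\alpha_{t,i}(u_\tau)/M!.\tag{7}$$
Indeed, the seed and $\tau$ determine the run, and if this run halts, exactly one labeling produces $\tau$. Since (7) has total mass one, $\sum_{t,i}P^\alpha_{t,i}(u_\tau)=1$ for each $\tau$.

If $u,u'$ are good and $u\le u'\le bu$, then $w_{u,\alpha}$ and $w_{u',\alpha+1}$ are adjacent under every labeling. The triple $(\tau,N,I)$ is a function of the labeling and the transcript. Privacy and (7) therefore give
$$P^{\alpha+1}_{t,i}(u'_\tau)\le b\,P^\alpha_{t,i}(u_\tau).\tag{8}$$

**Passing to the limit.** By a diagonal argument, there is a subsequence $M\to\infty$ along which all the limits
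$$Q_{t,i}(v)=\lim\frac1M\sum_{\alpha=1}^MP^\alpha_{t,i}(v)$$
exist. Shifting $\alpha$ by a constant does not change them. Since $P^{\alpha+2}_{t,i}(bv)=P^\alpha_{t,i}(v)$ by definition, (ii) holds.

For large $M$, any fixed prefix extends to a good vector by appending entries equal to $\kappa$. Thus (8) implies
$$Q_{t,i}(v')\le b\,Q_{t,i}(v)\qquad\text{whenever }v\le v'\le bv.\tag{9}$$
Summing (8) over $t\ge K$ and all $i$ before taking the limit gives the same inequality for
$$\overline Q_K=1-\sum_{t<K}\sum_iQ_{t,i}\ge0.$$
Markov's inequality gives $\overline Q_K(\mathbf 1)\le T/K$. Every $v$ can be reached from $\mathbf 1$ in $r$ steps of the kind in (9), so $\overline Q_K(v)\le\kappa T/K$. This proves (iii).

For (iv), let $u$ have $\lceil pM\rceil$ entries equal to $\kappa$ and the rest equal to $1$. Sum (7) over $\tau$ and $i$, and average over $\alpha$. For uniform $\tau$, the first $t$ entries of $u_\tau$ converge in law to those of $V$, which gives (iv).

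**Proportionality.** Fix $t$, $i$ and $v$ with $v_i<\kappa$. Obtain $v'$ from $v$ by multiplying its $i$th entry by $b$. For large $M$, choose a good $u$ with $u_1=v_i$ in which every level of $\Lambda$ appears at least $M/(4r)$ times. Obtain $u'$ from $u$ by multiplying $u_1$ by $b$.

Apply exactness to the event that the output lies in the cell labeled $1$. By (7),
$$\frac1{M!}\sum_{\tau,t',i':\ \tau(i')=1}\Big[bP^\alpha_{t',i'}(u_\tau)-P^{\alpha+1}_{t',i'}(u'_\tau)\Big]=\frac{bu_1}{\sum_ju_j}-\frac{bu_1}{\sum_ju'_j}=O(M^{-2}).$$
Every summand is nonnegative by (8). A fraction $\Omega(1/M)$ of permutations have $\tau(i)=1$ and make $u_\tau$ agree with $v$ in the first $t+1$ places. For these permutations, $u'_\tau$ agrees there with $v'$. Hence, uniformly in $\alpha$,
$$0\le bP^\alpha_{t,i}(v)-P^{\alpha+1}_{t,i}(v')=O(1/M).$$
It follows that $Q_{t,i}(v')=bQ_{t,i}(v)$, which is the first assertion of (i).

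It remains to check monotonicity, for which we may now assume $v_i=1$. Obtain $v'$ by raising one coordinate $j\ne i$ by one level, and $v''$ by also raising coordinate $i$ by one level. By (9),
$$bQ_{t,i}(v')=Q_{t,i}(v'')\le bQ_{t,i}(v).\qquad∎$$

**Proof of part 1.** Suppose that the law of $N$ does not depend on $w$. By (i) and independence, $\mathbb EQ_{t,i}(V)$ equals $\mathbb EV_i=1+(\kappa-1)p$ times a polynomial in $p$. By (iv), the sum of these expressions over $i$ is constant on $(\frac12,1)$. That sum is a polynomial vanishing at $p=-1/(\kappa-1)$, so it is identically zero. Thus $\mathbb P(N=t)=0$ for every $t$, contradicting termination.

If $N$ were bounded, we could make it constant by adding dummy evaluations at a fixed point. The new transcript would be a function of the old one, so the sampler would remain transparent. We have just shown that this is impossible.

**Proof of part 2.** Assume $T<\infty$ and fix $K\ge1$. The functions $p_i=\sum_tQ_{t,i}$ inherit (i) and (ii), and they sum to one. For $z\in\Lambda^K$ and $s\in\Lambda$, define
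$$F(z;s)=\sum_{i\le K}p_i(z,s,s,\dots),\qquad f(s)=F(\mathbf 1;s).$$
These functions have three properties:

- $F$ is nondecreasing in $z$, by (i) applied to $1-F=\sum_{i>K}p_i$.
- $F(\lambda\mathbf 1;s)=f(s/\lambda)$ for $\lambda\le s$ in $\Lambda$, by (ii).
- $f(s)\ge1-T/K$, by (iii), since terms with $t<K$ have $i\le K$ and do not involve $s$.

For $H\subseteq\{1,\dots,K\}$ and $\lambda\in\Lambda$, let $z^{H,\lambda}$ equal $\kappa$ on $H$ and $\lambda$ elsewhere. Then
$$\sum_H(-1/\kappa)^{|H|}F(z^{H,1};s)=0,$$
because for $i\notin H$, the contributions of $p_i$ from $H$ and $H\cup\{i\}$ cancel. Since $F(z^{H,1};s)\ge f(s)$, it follows that
$$(1-1/\kappa)^Kf(s)\le\sum_H\kappa^{-|H|}\big[F(z^{H,1};s)-f(s)\big].$$
Now let $H$ contain each index independently with probability $1/(\kappa+1)$. Dividing by $(1+1/\kappa)^K$ gives
$$\mathbb E\,F(z^{H,1};s)\ge(1+\rho)f(s),\qquad\rho=\Big(\frac{\kappa-1}{\kappa+1}\Big)^K.\tag{10}$$

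We next bound the same expectation from above. Take $\lambda\le s$ in $\Lambda$. By (i), passing from $\lambda\mathbf 1$ to $z^{H,\lambda}$ does not increase $p_i$ for $i\notin H$, and multiplies it by at most $\kappa/\lambda$ for $i\in H$. Therefore
$$\mathbb E\,F(z^{H,1};s)\le\mathbb E\,F(z^{H,\lambda};s)\le(1+1/\lambda)f(s/\lambda).\tag{11}$$

Let $\lambda$ be the smallest power of $b$ that is at least $4/\rho$. Since $b\le e$, we have $\lambda\le11/\rho$. For every $s\in\Lambda$ with $s\ge\lambda$, inequalities (10) and (11) give
$$f(s/\lambda)\ge(1+\rho/2)f(s).$$
Iterate this $k=\lfloor\log\kappa/\log\lambda\rfloor$ times, starting from $s=\kappa$. Since $f\le1$,
$$(1+k\rho/2)f(\kappa)\le1,$$
which also holds when $k=0$. It follows that $(k+1)f(\kappa)\le2/\rho$. Using $\log\kappa\le(k+1)\log\lambda$ and $f(\kappa)\ge1-T/K$, we conclude that
$$\Big(1-\frac TK\Big)\log\kappa\le\frac2\rho\log\frac{11}\rho.\tag{12}$$

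Finally, fix $\gamma\in(0,1)$ and take $K=\lfloor\frac{1-\gamma}2\kappa\log\log\kappa\rfloor$. Then
$$1/\rho\le e^{2K/(\kappa-1)}=(\log\kappa)^{1-\gamma+o(1)}.$$
The right side of (12) is $o(\log\kappa)$, so $T\ge(1-o(1))K$. Since $\gamma$ is arbitrary and (12) does not involve $\epsilon$, part 2 follows. ∎
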